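# How Much Competition Hides a Bidder? Truthful Crowdsourced Sensing with Private Task Bundles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bidder in a crowdsourced sensing auction reveals his whereabouts through his cost, through the tasks he offers to perform, and by bidding at all. We ask when one auction, run by a trusted administrator who reports outcomes privately, can hide all three from $t$ colluding participants. Each participant bids one bundle of at most $\gamma$ tasks. We compare costs with the best fractional cover that gives no bidder weight above $1/B$. For $(\varepsilon,\delta)$-privacy with $t\ge1/\varepsilon$, when the market size, the cost range and $1/\delta$ are polynomial in $\gamma$, the competition required is $B=\min\{\sqrt\gamma/\varepsilon,\,(t/\varepsilon^2)^{1/3}\}$ up to polylogarithmic factors. Below this threshold, for small $\delta$, every private mechanism loses a factor $\Omega(\gamma)$, as much as a rule that ignores bundling. Above it, a truthful posted-price mechanism covers all tasks with high probability, and its expected total payment is within $O(\gamma^\eta)$ of the benchmark for any fixed $\eta>0$. When $B$ clears the first term of the minimum, the factor is $O(\log^3\gamma)$.**

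## I. Introduction

Crowdsourced spectrum sensing replaces a dedicated sensor network with mobile users who are paid to take measurements. Each user names a bundle of tasks along his itinerary and a price, and an administrator buys enough bundles to cover every task. Both parts of a bid depend on where the user is.

Jin and Zhang [1] showed that this dependence can be exploited. In their main attack, two participants compare an auction in which the victim bids with one that he skips. They deduce his bundle, bound his cost, and confine him to an ellipse. Their mechanism PriCSS is designed to combine location privacy, low social cost and truthfulness. Its privacy theorem, however, compares inputs that differ in one claimed cost while every bundle stays fixed. It does not cover the bundle or the act of bidding, which are what the attack uses first.

Hiding these is a different problem, because they determine which outcomes are feasible. If only one user can perform a task, the others can tell that he was there. So privacy needs competition, and we ask how much.

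Let bundles contain at most $\gamma$ tasks. Let $\mathrm{OPT}_B$ be the cheapest fractional cover in which no bidder has weight above $1/B$. For $(\varepsilon,\delta)$-privacy against $t\ge1/\varepsilon$ colluders, the answer is governed by

$$B^*=\min\Big\{\frac{\sqrt\gamma}{\varepsilon},\ \Big(\frac{t}{\varepsilon^2}\Big)^{1/3}\Big\}.\tag{1}$$

Our first contribution is an attack that applies to every mechanism. Suppose that $B$ is below $B^*$ by a logarithmic factor and $\delta\ll1/(B\log\gamma)$. Then any private mechanism that usually covers all tasks spends $\Omega(\gamma)\,\mathrm{OPT}_B$ on some input. This holds with equal costs, no incentive constraints and unlimited computation.

Our second contribution is a one-pass mechanism for $m$ tasks, $n$ participants and costs in $[1,\kappa]$. Write $N=16mn\kappa/\delta$. The mechanism has three properties.

- **Location privacy.** The outcomes and payments of any $t$ participants are differentially private in another participant's bundle, cost and presence.
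- **Approximate social cost minimization.** Suppose every task has at least $B$ bidders. If $B$ exceeds a constant times $\sqrt\gamma\log^2N/\varepsilon$, the expected total payment is $O(\log^3N)\,\mathrm{OPT}_B$. Alternatively, for any integer $1\le r\le\log_2N$, if $B\ge(\log N)^{O(r^2)}(t/\varepsilon^2)^{1/3}$, it is $O(r^2(\gamma n\kappa)^{2/r}\log N)\,\mathrm{OPT}_B$. In both cases all tasks are covered with probability at least $1-\delta$.
- **Truthfulness.** For every outcome of the coins, a single-minded participant does best by reporting his true cost and his true bundle.

In markets of polynomial size, the best private approximation ratio therefore falls from linear in $\gamma$ to an arbitrarily small power of $\gamma$ as $B$ crosses $B^*$. Hiding from $t$ colluders never needs more than about $t^{1/3}$ competitors per task at constant $\varepsilon$, however large the bundles are.

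## II. Related Work

Huang and Kannan [2] showed that the exponential mechanism can be made exactly truthful, and applied it to procurement. There, as in [1], costs are private and the feasible solutions are public. In private set cover [3] and constraint-private covering programs [4], the secrets are the elements to be covered. Here the elements are public and the sets are secret.

Our privacy notion interpolates between joint differential privacy [5], where all other participants collude, and marginal differential privacy [6], where none do. Jointly private allocation was initiated by Hsu et al. [7], [8], and we use their billboard argument.

The closest results are those of Huang and Zhu [9] for packing with $m$ resources. They show that supply $\tilde\Theta(\sqrt m/(\alpha\varepsilon))$ is necessary and sufficient for additive error $\alpha n$. They also give an exactly truthful mechanism that approaches each agent once and needs supply $\tilde O(\sqrt{mn}/(\alpha\varepsilon))$. Their lower bound excludes near-optimal solutions, whereas ours excludes everything better than the trivial ratio. We know of no earlier tight bound in terms of the coalition size.

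Our attack uses Tardos's fingerprinting distribution [10], in the manner of [11], [12]. Padding a fingerprinting code to defeat rough approximations is due to Peter, Tsfadia and Ullman [13]. The new step is a tree of overlapping codes that spreads the damage from a few tasks to a constant fraction of them.

Our mechanism borrows its nested schedule of prices and sampling rates from parallel and distributed set cover [14], [15]. Its $\sqrt\gamma$ branch then follows from standard privacy tools. Its $t^{1/3}$ branch uses a smoothed schedule in which all privacy comes from the randomness of individual offers.

## III. System and Adversary Models

### A. System Model

There are $m$ public tasks, corresponding to the subtasks of [1], and $n$ registered participants. Participant $i$ is either absent or submits a bid $(L_i,c_i)$. Here $L_i$ is a set of between $1$ and $\gamma\le m$ tasks, and $c_i\in[1,\kappa]$.

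Participants are single-minded. Participant $i$ can perform any nonempty subset of his true bundle at his true cost, and cannot perform other tasks. We assume no particular relation between cost and location.

The administrator hires some bidders and pays them. The *social cost* is the total cost of those hired. Each participant is told only whether he is hired and what he is paid.

### B. Adversary Model

As in [1], the administrator is trusted, and attackers may have arbitrary side information. We study a single auction and assume $0<\varepsilon<1$ and $0<\delta\le1/4$.

**Definition 1.** A mechanism is *$(t,\varepsilon,\delta)$-private* if the following holds for every participant $i$ and every set of at most $t$ other participants. Let $V$ and $V'$ be the outcomes and payments of that set on two profiles that differ only in the entry of $i$. Then, for every event $E$,

$$\Pr[V\in E]\le e^\varepsilon\Pr[V'\in E]+\delta .$$

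The entry of $i$ may change arbitrarily, including to "absent". The definition therefore protects his location, however it determines his bid.

Unlike [1], we do not publish the winners. This restriction is unavoidable. An absent participant never wins, so a list that hid his presence could name him with probability at most $\delta$.

## IV. Participant Selection without Privacy

For a positive integer $B$, call a profile *$B$-thick* if every task has at least $B$ bidders. For such a profile define

$$\mathrm{OPT}_B=\min\Big\{\sum_ic_iz_i\ :\ \sum_{i:\,j\in L_i}z_i\ge1\ \text{ for all }j,\quad 0\le z_i\le\frac1B\Big\}.\tag{2}$$

For $B=1$ this is the usual relaxation of set cover. If the market contains $B$ disjoint covers, then $\mathrm{OPT}_B$ is at most their average cost. Since costs are at least $1$,

$$\mathrm{OPT}_B\ge m/\gamma\ge1.\tag{3}$$

Without privacy, the greedy algorithm costs at most $(1+\ln\gamma)\mathrm{OPT}_B$. Ignoring bundling and hiring the cheapest bidder for each task costs at most

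$$\sum_j\sum_{i:\,j\in L_i}c_iz_i\le\gamma\,\mathrm{OPT}_B,$$

where $z$ attains (2). The next section shows that below the threshold no private mechanism improves on this rule by more than a constant factor.

## V. Thin Markets Keep No Secrets

Suppose that teams of $B$ bidders offer large bundles, and that each task also has $B$ local bidders who offer only that task. A good mechanism hires locals only for the few tasks that no team wants. Colluding locals then learn something about the teams' bundles.

A fingerprinting argument shows that a private mechanism must treat a task almost the same way whether or not a given team wants it. One application of this argument affects only one team's tasks. We therefore chain it along a tree.

**Theorem 1.** *There are absolute constants $c_0>0$ and $\gamma_0$ such that the following holds. Let $\gamma\ge\gamma_0$, $t\ge1/\varepsilon$, $B\le c_0B^*/\ln\gamma$ and $\delta\le c_0/(B\ln\gamma)$. Then there are $m\le\gamma^2$ and $n\le B\gamma^2$ with this property. Every $(t,\varepsilon,\delta)$-private mechanism that covers all tasks with probability at least $3/4$ on every $B$-thick profile has expected social cost at least $(\gamma/100)\,\mathrm{OPT}_B$ on some $B$-thick profile with all costs equal to $1$.*

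*Proof.* Note that $B\le(t/\varepsilon^2)^{1/3}\le t$.

**Step 1: A random market.** Let $d=\lfloor\gamma/14\rfloor$, $h=\lceil\log_2(d+1)\rceil$ and $K=2^h-1$, so that $d\le K\le2d+1$. Place a *team* of $B$ participants at each node of a complete binary tree with $K$ nodes. Define $3K-1$ classes of tasks:

- one *plain* class for each team $G$;
- the *probe* class $(\emptyset,G_0)$, where $G_0$ is the root;
- the two probe classes $(\{G\},G')$ and $(\{G'\},G)$ for each tree edge $GG'$.

There are $m=(3K-1)d$ tasks, and each independently receives a uniformly random class.

A task in the plain class of $G$ is wanted by all members of $G$. A task $j$ in the probe class $(S,G)$ is wanted by all members of the teams in $S$. In addition, it draws a bias $\theta_j\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$, and each $i\in G$ wants it independently with probability $\theta_j$. Let $X_{ij}$ indicate this choice. No other team member wants the task.

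A team member bids the set of tasks he wants if its size is between $1$ and $\gamma$, and is absent otherwise. Each task also has $B$ *locals* who bid that task alone. All costs are $1$. Every such profile is $B$-thick, and $n=B(K+m)\le B\gamma^2$.

**Step 2: The benchmark is small.** Each team is involved in at most seven classes. By the Chernoff bound, these contain more than $14d$ tasks with probability at most $e^{-7d/3}$.

Suppose this happens for no team. Then weight $1/B$ on every bidding team member covers all tasks outside the class $(\emptyset,G_0)$. Locals cover each task of that class at cost $1$. Since always $\mathrm{OPT}_B\le m$, for large $\gamma$ we get

$$\mathbb E\,\mathrm{OPT}_B\le K+d+mKe^{-7d/3}\le3K.\tag{4}$$

**Step 3: One team makes little difference.** Let $Z_j$ indicate that some local of task $j$ is hired. For a set $S$ of teams, let $f_j(S)$ be the expectation of $Z_j$ when task $j$ is wanted by exactly the members of the teams in $S$ and all other tasks are drawn as above. Put $f(S)=\frac1m\sum_jf_j(S)$. The coverage guarantee gives $f(\emptyset)\ge3/4$.

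We claim that for every probe class $(S,G)$,

$$|f(S\cup\{G\})-f(S)|\le\Delta:=2\pi B\Big(\frac{\varepsilon}{\sqrt d}+\varepsilon\sqrt{\frac{2B}t}+\delta\Big).\tag{5}$$

Let $J$ be the random set of tasks in this class, and let $F_j(\theta)=\mathbb E[Z_j\mid j\in J,\ \theta_j=\theta]$. The bids depend on $\theta_j$ only through the bits $X_{ij}$. Hence $F_j$ is a polynomial with $F_j(0)=f_j(S)$ and $F_j(1)=f_j(S\cup\{G\})$. Differentiating the product law of the bits gives

$$\theta(1-\theta)F_j'(\theta)=\mathbb E\Big[Z_j\sum_{i\in G}(X_{ij}-\theta)\ \Big|\ j\in J,\ \theta_j=\theta\Big].$$

Define the scores $\psi_{ij}=\pi(X_{ij}-\theta_j)/\sqrt{\theta_j(1-\theta_j)}$. Given $J$ and the biases, they are independent with mean $0$ and variance $\pi^2$. Integrating the last identity against the law of $\theta_j$, and using $\Pr[j\in J]=d/m$, gives

$$\sum_{i\in G}\mathbb E\sum_{j\in J}Z_j\psi_{ij}=d\,\big(f(S\cup\{G\})-f(S)\big).\tag{6}$$

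Fix $i\in G$, and condition on the classes and biases. Split $J$ into as few blocks of at most $\beta=\lfloor t/B\rfloor\ge t/(2B)$ tasks as possible. The locals of one block $I$ form a coalition of size at most $t$.

Let $Z'$ be the outcome when the bits $(X_{ij})_{j\in J}$ are replaced by independent copies. Using the original scores, put

$$T=\sum_{j\in I}Z_j\psi_{ij},\qquad T'=\sum_{j\in I}Z'_j\psi_{ij},\qquad H=\sum_{j\in I}|\psi_{ij}|.$$

Once all bits and their copies are fixed, the two profiles differ only in the entry of $i$. Moreover, $T$ and $T'$ are the same function of the coalition's view, bounded in absolute value by $H$. Apply Definition 1 to the positive and negative parts of this function, and then average over the bits. This gives

$$|\mathbb ET-\mathbb ET'|\le(e^\varepsilon-1)\,\mathbb E|T'|+2\delta\,\mathbb EH.$$

The scores are independent of $Z'$. So $\mathbb ET'=0$ and $\mathbb E|T'|\le\pi\sqrt{|I|}$, while $\mathbb EH\le\pi|I|$. Therefore

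$$|\mathbb ET|\le2\pi\big(\varepsilon\sqrt{|I|}+\delta|I|\big).$$

There are at most $1+|J|/\beta$ blocks, so Cauchy–Schwarz gives $\sum_I\sqrt{|I|}\le\sqrt{|J|}+|J|/\sqrt\beta$. Now average over the classes and biases using $\mathbb E|J|=d$, and sum over the $B$ members of $G$. Together with (6), this proves (5).

**Step 4: The cascade.** Inequality (5) links $\emptyset$ to $\{G_0\}$. For each tree edge $GG'$, it also links both $\{G\}$ and $\{G'\}$ to $\{G,G'\}$. Every $\{G\}$ is therefore fewer than $2h$ links from $\emptyset$.

The hypotheses give $\Delta=O(c_0/\ln\gamma)$, so $2h\Delta\le1/4$ when $c_0$ is small. Hence $f(\{G\})\ge1/2$ for every team $G$.

The locals hired for tasks in plain classes alone cost at least $\sum_Gd\,f(\{G\})\ge Kd/2$ in expectation. Comparing with (4), some profile has expected social cost at least $(d/6)\mathrm{OPT}_B$. For large $\gamma$ this is at least $(\gamma/100)\mathrm{OPT}_B$. ∎

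## VI. Participant Selection with Private Bundles

### A. Background

We use two standard facts from [16].

**Gaussian mechanism.** Suppose a vector changes by at most $D$ in Euclidean norm between neighboring inputs. Adding independent $\mathcal N(0,\sigma^2)$ noise to its coordinates is $(\varepsilon,\delta)$-differentially private if $\varepsilon<1$ and $\sigma>D\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

**Advanced composition.** For any $\delta'>0$, a composition of $k$ mechanisms that are each $\varepsilon_0$-differentially private is $(\varepsilon',\delta')$-differentially private, where

$$\varepsilon'=\varepsilon_0\sqrt{2k\ln(1/\delta')}+k\varepsilon_0(e^{\varepsilon_0}-1).$$

### B. A Smoothed Ascending Clock

The administrator raises a per-task price through $r$ levels. At each level he examines $r$ groups of participants of increasing size. A task's weight falls steeply once about $b$ bidders in some group are willing to perform it. Weights are updated from acceptance *probabilities*, and only a small random fraction of bidders receive an actual offer.

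Recall that $N=16mn\kappa/\delta\ge64$. Given an integer $1\le r\le\log_2N$ and parameters $b$ and $\sigma$, put

$$a=\lceil3\log_2N\rceil,\qquad\rho=\max\{2,(\gamma n\kappa)^{1/r}\},\qquad\lambda=\frac{4\ln N}b .$$

Then $\gamma n\kappa\le\rho^r\le N$. There are $r^2$ *steps* $\tau=(l,s)$ with $1\le l,s\le r$, in lexicographic order. Step $(l,s)$ has price $p_l$ and rate $q_s$, where

$$p_l=\frac{\rho^l}\gamma,\qquad q_s=\frac{\rho^{s-r}}{4r}.$$

The rates of all steps sum to at most $1/2$.

**Algorithm 1: Participant Selection with Private Bundles**

1. Independently assign each participant to step $(l,s)$ with probability $q_s$, and to no step with the remaining probability. Set $M_j=b$ for every task $j$.
2. For each step $\tau=(l,s)$ in order:
   - (a) Give task $j$ the weight $w_j=(b/M_j)^a$.
   - (b) For each bidder $i$ assigned to $\tau$, compute
   $$v_i=p_l\sum_{j\in L_i}w_j,\qquad x_i=\frac1{1+(c_i/v_i)^a}.$$
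   - (c) *Contact* each such bidder independently with probability $\lambda$. A contacted bidder receives the offer $v_i\xi_i$, where $\xi_i>0$ is drawn independently with $\Pr[\xi_i\ge y]=1/(1+y^a)$. If the offer is at least $c_i$, hire him and pay it.
   - (d) For each task $j$, let $C_j$ be the sum of $x_i$ over all bidders assigned to $\tau$ with $j\in L_i$. Let $\hat C_j$ be $C_j$ plus fresh $\mathcal N(0,\sigma^2)$ noise, and set $M_j\leftarrow\max\{M_j,\hat C_j\}$.

Thus $x_i$ is the probability that $i$ accepts if contacted. The algorithm uses $O(n\gamma+mr^2)$ arithmetic operations and random draws. We run it in one of two settings.

- **Noisy setting:** $r=\lfloor\log_2N\rfloor$, so that $\rho=2$, with $\sigma=3\sqrt{\gamma\ln N}/\varepsilon$ and $b=32\sqrt\gamma\,\ln N/\varepsilon$.
- **Quiet setting**, for a given $t\ge1/\varepsilon$ and any admissible $r$: $\sigma=0$ and $b=32\,a^{2r^2}(t/\varepsilon^2)^{1/3}\ln N$.

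Both settings satisfy

$$b\ge32\ln N,\qquad b\ge6\sigma\sqrt{\ln N}.\tag{7}$$

The cube root has a simple source. A coalition sees about $t/b$ offers, and the victim shifts each by a relative amount of about $1/b$. Up to logarithmic factors, privacy then requires $\sqrt{t/b}\,/\,b\le\varepsilon$.

## VII. Performance Analysis

A superscript $\tau$ denotes a quantity in step $\tau$. For $M_j$ and $w_j$ it denotes the value at the start of the step, and $\tau+$ denotes the value after it. We define $v_i^\tau$ and $x_i^\tau$ by the formulas of line 2(b) for every bidder, whether or not he is assigned to $\tau$. Weights never increase.

### A. Location Privacy

**Theorem 2.** *In the noisy setting, Algorithm 1 is $(t,\varepsilon,\delta)$-private for every $t$. In the quiet setting, it is $(t,\varepsilon,\delta)$-private for the given $t$. Neither statement assumes thickness.*

*Proof.* Take two profiles that differ in the entry of participant $i$. The assignment to steps is independent of the bids, so we may fix it.

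**Noisy setting.** Given the earlier noisy counts, the count vector of a step is the same on both profiles unless $i$ is assigned to that step. In that one step it changes by at most $2\sqrt\gamma$ in Euclidean norm. So the whole sequence of noisy counts is $(\varepsilon,\delta)$-differentially private by the Gaussian mechanism. The outcomes of the other participants are functions of this sequence, their own bids and independent coins.

**Quiet setting.** The counts are now deterministic. Use primes for the second profile, number the steps $1,\dots,r^2$, and let

$$\zeta_\tau=\max_j|\ln M_j^\tau-\ln M_j'^{\,\tau}|.$$

Then $\zeta_1=0$. For any bidder other than $i$, the two values of $\ln v^\tau$ differ by at most $a\zeta_\tau$. Since $\ln x$ is an $a$-Lipschitz function of $\ln v$, the two values of $\ln x^\tau$ differ by at most $a^2\zeta_\tau$.

Participant $i$ contributes at most $1$ to any count. Because $M_j'^{\,\tau+}\ge\max\{b,C_j'^{\,\tau}\}$,

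$$C_j^\tau\le e^{a^2\zeta_\tau}C_j'^{\,\tau}+1\le e^{a^2\zeta_\tau+1/b}\,M_j'^{\,\tau+}.$$

The same bound holds with the profiles exchanged. Hence $\zeta_{\tau+1}\le a^2\zeta_\tau+1/b$, and in every step

$$a^2\zeta_\tau\le\varepsilon_0:=a^{2r^2}/b.$$

The variable $a\ln\xi$ is standard logistic, so its log-density is $1$-Lipschitz. For a bidder other than $i$, changing the profile shifts $a\ln(v\xi)$ by at most $\varepsilon_0$. Each offer is therefore $\varepsilon_0$-differentially private, and the offers are independent.

Now fix a coalition of at most $t$ participants. Its contact coins can be drawn in advance, independently of the bids. Let $k=2\lambda t+\ln N$. More than $k$ of these coins succeed with probability at most $e^{(e-1)\lambda t-k}\le1/N$. Our choice of $b$, together with $(t/\varepsilon^2)^{1/3}\ge1/\varepsilon$, gives

$$k\varepsilon_0^2=\frac{8t\,a^{4r^2}\ln N}{b^3}+\frac{a^{4r^2}\ln N}{b^2}\le\frac{\varepsilon^2}{8\ln N}.$$

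When at most $k$ members are contacted, advanced composition with $\delta'=1/N$ bounds the privacy parameter of their offers by $\varepsilon/2+\varepsilon^2/4\le\varepsilon$. The coalition's view is a function of these offers and its own bids. The total additive term is $2/N\le\delta$. ∎

### B. Approximate Social Cost Minimization

**Theorem 3.** *Assume (7), and let $B\ge512\,rb$. On every $B$-thick profile, Algorithm 1 covers all tasks with probability at least $1-\delta$. Its expected total payment, and hence its expected social cost, is $O(r^2\rho^2\log N)\,\mathrm{OPT}_B$, with an absolute implied constant.*

*Proof.* Let $z$ attain (2). Let $R_\tau$ be the set of bidders not assigned to a step before $\tau=(l,s)$, and put

$$\mu_j^\tau=q_s\sum_{i\in R_\tau:\ j\in L_i}x_i^\tau .$$

Given the earlier steps, the members of $R_\tau$ are assigned to $\tau$ independently, with a probability between $q_s$ and $2q_s$.

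**Step 1: A good event.** Let $\mathcal G$ be the event that, for all $j$ and $\tau$:

1. $|\hat C_j^\tau-C_j^\tau|\le b/2$;
2. $C_j^\tau\ge(\mu_j^\tau-b)/2$;
3. the bidders of $j$ who are assigned to no step have total $z$-weight at least $1/4$.

Each instance of the first condition fails with probability at most $2e^{-b^2/8\sigma^2}\le N^{-4}$, and never if $\sigma=0$. The second is trivial when $\mu_j^\tau\le b$. Otherwise it fails with conditional probability at most $e^{-b/8}\le N^{-4}$, by the Chernoff bound. The third concerns a sum of independent terms in $[0,1/B]$ with mean at least $1/2$, so it fails with probability at most $e^{-B/16}\le N^{-4}$.

Thus $\Pr[\neg\mathcal G]\le3r^2mN^{-4}\le N^{-2}$. On $\mathcal G$,

$$\mu_j^\tau\le2\hat C_j^\tau+2b\le4M_j^{\tau+}.\tag{8}$$

**Step 2: Each price level makes progress.** Assume $\mathcal G$, and let $\tau=(l,r)$ be the last step of level $l$. Call task $j$ *open* if $M_j^{\tau+}\le2b$.

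For an open task, (8) and $q_r=1/(4r)$ show that its bidders in $R_\tau$ have $\sum_ix_i^\tau\le32rb$. A bidder with $c_i\le v_i^\tau$ has $x_i^\tau\ge1/2$. So there are at most $64rb$ such bidders, and their $z$-weight is at most $1/8$. The third condition of $\mathcal G$ then gives

$$\sum_{i:\ j\in L_i,\ c_i>v_i^\tau}z_i\ge\frac18\qquad\text{for every open }j.\tag{9}$$

Consequently

$$\mathrm{OPT}_B\ge\sum_{i:\,c_i>v_i^\tau}z_iv_i^\tau\ge\frac{p_l}8\sum_{j\text{ open}}w_j^\tau .$$

Every other task has $w_j^{\tau+}\le2^{-a}\le N^{-3}$, and $p_l\le N$. Using (3), we obtain $p_l\sum_jw_j^{\tau+}\le9\,\mathrm{OPT}_B$.

The next level's price is larger by a factor $\rho$. At the first level, $p_1m=\rho m/\gamma\le\rho\,\mathrm{OPT}_B$. So in every step $\tau=(l,s)$,

$$p_l\sum_jw_j^\tau\le9\rho\,\mathrm{OPT}_B.\tag{10}$$

**Step 3: Coverage.** Assume $\mathcal G$, and suppose that some task $j$ has $\hat C_j^\tau\le b$ in every step. Then $j$ is open after the final step, and its weight is always $1$. In the final step, every bidder of $j$ has $v_i\ge p_r\ge\kappa\ge c_i$. This contradicts (9).

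So every task has a step with $C_j^\tau\ge b/2$. The event $\mathcal G$ and the counts depend only on the assignment and the noise. Given these, the bidders in step $\tau$ are hired independently with probabilities $\lambda x_i^\tau$. A task therefore stays uncovered with probability at most $e^{-\lambda b/2}=N^{-2}$. The total failure probability is at most $(m+1)N^{-2}\le\delta$.

**Step 4: Payments.** We have

$$\mathbb E[\xi\,\mathbf 1\{\xi>2\}]\le2^{1-a}+\int_2^\infty y^{-a}\,dy\le2^{2-a}.$$

So a contacted bidder is paid at most $v_i(2x_i+2^{2-a})$ in expectation. Also $v_i\le N$. Given the earlier steps, the expected payment in step $\tau=(l,s)$ is therefore at most

$$\Pi_\tau:=4\lambda p_l\sum_jw_j^\tau\mu_j^\tau+1.$$

Always $\Pi_\tau\le nN+1\le N^2$, so the complement of $\mathcal G$ contributes at most $1$ to $\mathbb E\,\Pi_\tau$.

On $\mathcal G$ we claim that $\mu_j^\tau\le4\rho M_j^\tau$. For $s=1$, this follows from $\mu_j^\tau\le q_1n\le\rho$. For $s\ge2$, the price is the same as in the previous step, the weights have not risen, and $R_\tau$ has not grown. Hence $\mu_j^{(l,s)}\le\rho\,\mu_j^{(l,s-1)}$, and the claim follows from (8).

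Considering $M_j^\tau\le2b$ and $M_j^\tau>2b$ separately gives $w_j^\tau M_j^\tau\le b\,(2w_j^\tau+2^{1-a})$. Combining this with the claim and (10), on $\mathcal G$ we have

$$\Pi_\tau\le16\lambda b\rho\,\big(18\rho\,\mathrm{OPT}_B+1\big)+1=O(\rho^2\log N)\,\mathrm{OPT}_B .$$

Summing over the $r^2$ steps bounds the total payment. Every hired bidder is paid at least his cost. ∎

### C. Truthfulness

**Theorem 4.** *For every outcome of the coins and all bids of the others, a participant in Algorithm 1 maximizes his utility by bidding his true bundle and cost. His utility is then nonnegative.*

*Proof.* His step, his contact coin and $\xi_i$ do not depend on his bid. Neither do the weights in his step, which are determined by earlier steps.

If he is not contacted, his utility is zero whatever he bids. If he is contacted, the truthful bid earns $\max\{0,v_i\xi_i-c_i\}$. A false cost changes only whether the offer is accepted. A smaller bundle can only lower the offer, and he cannot deliver a bundle that contains other tasks. ∎

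## VIII. Evaluating the Threshold

The results are asymptotic, and we have not optimized constants. We first combine them for markets of polynomial size.

**Corollary 5.** *Fix $D\ge4$ and $\eta>0$, and let $\gamma$ be large. Consider markets with $m,n,\kappa\le\gamma^D$. Let $\varepsilon\ge1/\gamma$, $\gamma^{-D}\le\delta\le\gamma^{-2}$ and $t\ge1/\varepsilon$. There is a constant $C=C(D,\eta)$ such that the following hold.*

1. *If $B\le c_0B^*/\ln\gamma$, every $(t,\varepsilon,\delta)$-private mechanism that covers $B$-thick profiles with probability at least $3/4$ has worst-case ratio $\Omega(\gamma)$ to $\mathrm{OPT}_B$.*
2. *If $B\ge B^*(\ln\gamma)^C$, a truthful $(t,\varepsilon,\delta)$-private mechanism covers every $B$-thick profile with probability at least $1-\delta$. Its expected total payment is $O(\gamma^\eta)\,\mathrm{OPT}_B$.*
3. *If $B\ge C\sqrt\gamma\ln^2\gamma/\varepsilon$, the factor in part 2 can be replaced by $O(\log^3\gamma)$, even when all other participants collude.*

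*Proof.* In part 1, $B\le c_0\gamma^{3/2}/\ln\gamma$. So the condition on $\delta$ in Theorem 1 holds, and its instances have the permitted size.

For the other parts, $\log N=O(\log\gamma)$. Theorems 2–4 in the noisy setting give part 3. They also give part 2 when the first term attains the minimum in (1). Otherwise use the quiet setting with $r=\lceil4(1+2D)/\eta\rceil$. Then $\rho^2=O(\gamma^{\eta/2})$ and $a^{2r^2}$ is polylogarithmic in $\gamma$. ∎

The bundles in Theorem 1 are scattered. Bundles that follow a few stretches of road need much less competition, as the factorization technique of [17] shows.

**Corollary 6.** *Suppose the tasks have a public order, and every permitted bundle is a union of at most $k$ intervals. In the noisy setting, $\sqrt\gamma$ can be replaced by $\Gamma=\sqrt{2k}\,(1+\lceil\log_2m\rceil)$. Thus thickness $O(\sqrt k\log^3N/\varepsilon)$ suffices for truthfulness, privacy against all other participants, coverage with probability $1-\delta$, and expected payment $O(\log^3N)\,\mathrm{OPT}_B$.*

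*Proof.* Let $h=1+\lceil\log_2m\rceil$, and index coordinates by dyadic intervals. Let $u_j$ be $h^{-1/2}$ times the indicator of the $h$ dyadic intervals containing $j$. Let $g_L$ be $h^{1/2}$ times the indicator of a partition of $L$ into at most $2kh$ dyadic intervals. Then

$$\|u_j\|=1,\qquad\|g_L\|\le\Gamma,\qquad\langle u_j,g_L\rangle=\mathbf 1\{j\in L\}.$$

In each step, add Gaussian noise to the vector $\sum_ix_ig_{L_i}$, and let $\hat C_j$ be its inner product with $u_j$. The sensitivity is $2\Gamma$, and each count receives noise of variance $\sigma^2$. The proofs of Theorems 2–4 use nothing else about the noise. ∎

## IX. Conclusions

We have determined, up to polylogarithmic factors and for markets of polynomial size, how much competition a sensing auction needs in order to hide a participant's bundle, cost and presence from $t\ge1/\varepsilon$ colluders. Below $\min\{\sqrt\gamma/\varepsilon,(t/\varepsilon^2)^{1/3}\}$, privacy destroys the whole benefit of bundling in the worst case. Above it, truthful posted prices come within an arbitrarily small power of $\gamma$ of the benchmark $\mathrm{OPT}_B$.

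We obtain a polylogarithmic ratio for general bundles only above the square-root term. Whether such a ratio is possible just above the cube-root term remains open.
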